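# Truncated inner loops in ADMM over cloud-based multi-agent networks: when extra computation is safe and when it is not

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the algorithm ADMM-$T$ of Xu, Ling, Li and Wang (2018), a cloud center answers the agents with the last of $T$ warm-started gradient descent-ascent steps on its constrained subproblem. We ask whether raising $T$ can destroy convergence, and show that it can. For any penalty $\rho$, step size $c<1/\rho$ and integer $N\ge2$, there is a strongly convex problem with box-constrained agents on which ADMM-1 and exact ADMM converge, while ADMM-$T$ fails for all $2\le T\le N$. We then give two parameter rules that do not involve $T$. Both concern convex problems with smooth global functions and Lipschitz constraint functions, and both keep the multipliers in a sufficiently large box. The first applies to smooth unconstrained agents, needs no strong convexity, and guarantees convergence exactly for $T\ge2$. The second applies to constrained agents and a strongly convex global objective, and gives primal convergence for all $T\ge1$. Finally, for smooth data with a strongly convex global objective, compact local sets and a Slater point, we prove primal convergence of the unmodified algorithm for every $\rho$ and every finite $T$ once $c$ is small. Xu et al. left this open.

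**Keywords:** cloud computing; distributed optimisation; inexact ADMM; Arrow–Hurwicz method; warm start.

## 1 Introduction

Suppose that $n$ agents communicate with a cloud center in order to solve

$$
\min\ \sum_{i=1}^n f_i(x_i)+h(x)\quad\text{s.t.}\quad x_i\in\mathcal X_i,\ i=1,\dots,n,\qquad g_j(x)\le0,\ j=1,\dots,m, \tag{1}
$$

where $x=[x_1;\dots;x_n]\in\mathbb R^p$. Agent $i$ knows $f_i$ and $\mathcal X_i$. The cloud center knows $h$ and $G=[g_1;\dots;g_m]$. A typical instance is a team of robots with private goals and limits on their mutual distances (Hale et al., 2015).

Xu et al. (2018) split (1) between the two layers by the alternating direction method of multipliers (ADMM). The subproblem of the cloud center has nonlinear constraints, so they replace its solution by $T$ steps of the gradient method of Arrow et al. (1958). Their experiments converge for $T=1,3,10$, and larger $T$ saves communication rounds. They leave the analysis for finite $T$ to future work.

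It is tempting to treat $T$ purely as a computing budget: tune the other parameters once, then let the cloud center work for as long as it can afford. This paper asks whether that is safe. Our answer has three parts, whose precise hypotheses appear in Sections 3 and 4.

- **In general it is not safe.** With local constraints, convergence at $T=1$ and with exact subproblem solutions does not imply convergence in between (Theorem 4).
- **It is safe in two broad settings,** given Lipschitz constraint functions and a cap on the multipliers. For smooth unconstrained agents, one parameter rule serves all $T\ge2$ without strong convexity, although it fails for $T=1$ (Theorem 1). For strongly convex $h$ and arbitrary closed convex local sets, one rule serves all $T\ge1$ (Theorem 2).
- **Any fixed $T$ can be made to work under the assumptions of Xu et al.** Their algorithm, without a cap, converges in the primal variables for all small step sizes (Theorem 3). For $T\ge2$, the threshold cannot be determined from upper bounds on the Lipschitz constants.

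Section 2 states the algorithm and reviews related work. Section 3 gives the convergence results, Section 4 the counterexample, and Section 5 concludes. The proofs are in the appendices.

## 2 ADMM with truncated inner loops

### 2.1 Algorithm outline

Let $\mathcal X=\prod_i\mathcal X_i$, and let $F$ be $\sum_i f_i$ plus the indicator function of $\mathcal X$. Let $\mathcal P_{\mathcal D}$ be the projection onto $\mathcal D=\{\nu\in\mathbb R^m:0\le\nu_j\le\nu_{\max}\}$, where $0<\nu_{\max}\le\infty$.

**Algorithm 1 (ADMM-$T$).** Choose $\rho,c>0$ and $y^0\in\mathcal X$. Set $\mu^0=0$ and $\nu^0=0$. Round $k=1,2,\dots$ proceeds as follows.

1. The agents compute, in parallel,
$$x^k=\arg\min_x\ F(x)+\tfrac\rho2\|x-y^{k-1}+\mu^{k-1}/\rho\|^2 .$$
2. The cloud center sets $z^k=x^k+\mu^{k-1}/\rho$ and $(y_0,\nu_0)=(y^{k-1},\nu^{k-1})$. For $t=0,\dots,T-1$ it computes
$$
\begin{aligned}
y_{t+1}&=y_t-c\Big(\nabla h(y_t)+\sum_j\nu_{t,j}\nabla g_j(y_t)+\rho(y_t-z^k)\Big),\\
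\nu_{t+1}&=\mathcal P_{\mathcal D}[\nu_t+cG(y_{t+1})].
\end{aligned}\tag{2}
$$
3. It sets $(y^k,\nu^k)=(y_T,\nu_T)$ and $\mu^k=\mu^{k-1}+\rho(x^k-y^k)$, and sends $(y_i^k,\mu_i^k)$ to agent $i$.

With $\nu_{\max}=\infty$ this is Algorithm 1 of Xu et al. (2018). The finite cap is borrowed from their second algorithm.

### 2.2 Comparisons with existing works

Standard analyses of inexact ADMM require summable errors (Eckstein and Bertsekas, 1992) or a relative error test (Alves et al., 2019). Algorithm 1 enforces neither.

The closest works fix the number of warm-started inner steps. Lin and Shroff (2006) treat linear constraints and minimise exactly over the primal variable at each inner step. Their step size bound decreases with the number of steps. Chen and Loris (2018) obtain step sizes independent of that number, for a linearly composed term, and return the *average* of the inner iterates. Sliding methods also average (Lan et al., 2017). Liu et al. (2021) allow a fixed number of inner descent steps in a preconditioned primal-dual method under strong convexity. In Algorithm 1 the constraints are nonlinear, the inner loop is itself a primal-dual gradient method, and its *last* iterate is returned. We know of no earlier guarantee for this combination.

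Without the proximal term, (2) is alternating gradient descent-ascent. Nan et al. (2026) prove an $O(1/k)$ ergodic rate for that method in matrix games and show that its last iterate can fail to converge. The projection residual $\gamma_t$ of Appendix A also appears in their work. In Theorem 1 the proximal term acts like negative momentum (Gidel et al., 2019), for which Shugart et al. (2026) prove convergence on unconstrained convex-concave problems. Here it acts on the primal variable only, it is reset every $T$ steps, and the multipliers are projected.

We use three established ideas. The squared speed of a primal-dual iteration serves as a Lyapunov function (Feijer and Paganini, 2010). Lagrangian or dual values measure progress (Hong and Luo, 2017; Liu et al., 2021). The counterexample follows the method of averaging for oscillators (Sanders et al., 2007), and we prove all the estimates it needs. A contrast between problem-dependent and problem-independent step sizes was found for three-block ADMM by Xu and Wang (2026).

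## 3 Convergence analysis

A *KKT point* is a triple $(x^*,\mu^*,\nu^*)$ satisfying

$$
-\mu^*\in\partial F(x^*),\quad \mu^*=\nabla h(x^*)+\sum_j\nu_j^*\nabla g_j(x^*),\quad \nu^*\ge0,\quad G(x^*)\le0,\quad\langle\nu^*,G(x^*)\rangle=0 .
$$

**Assumption 1.** *The sets $\mathcal X_i$ are closed and convex. The functions $f_i,h,g_j$ are real-valued and convex. There is a KKT point with $\nu_j^*<\nu_{\max}$ for all $j$.*

**Assumption 2.** *There are $L,\delta>0$ such that $h+\langle\nu,G\rangle$ has an $L$-Lipschitz gradient for every $\nu\in\mathcal D$, and $\|G(y)-G(y')\|^2\le\delta\|y-y'\|^2$ for all $y,y'\in\mathbb R^p$.*

If $\nabla h$ and $\nabla g_j$ have Lipschitz constants $L_h$ and $L_{g_j}$, one can take $L=L_h+\nu_{\max}\sum_jL_{g_j}$. For affine constraints, Assumption 2 permits $\nu_{\max}=\infty$.

### 3.1 Smooth unconstrained agents

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal X=\mathbb R^p$, and let $\nabla F$ be $L_f$-Lipschitz. Suppose that*

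$$
\rho\ge100\max\{L_f,L,\sqrt\delta\},\qquad c\le\frac1{2\rho}. \tag{3}
$$

*Then for every $T\ge2$, the sequence $(x^k,\mu^k,\nu^k)$ converges to a KKT point and $x^k-y^k\to0$. For $T=1$ and any $\rho,c$ with $c\rho\le1/2$, there is a problem meeting these hypotheses on which the conclusion fails.*

The proof is in Appendix B. It weights the inner steps exponentially, so that only the last iterate survives in the Lyapunov function. A discrete Hardy-type inequality then bounds the cost of this weighting uniformly in $T$.

### 3.2 Agents with local constraints

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\nu_{\max}<\infty$, and let $h$ be $M$-strongly convex with $M>0$. Put $\Lambda=\rho+L+\sqrt\delta$. Let $T\ge1$ and suppose that*

$$
c\le\min\Big\{\frac1{4\Lambda},\frac M{2\delta}\Big\},\qquad \rho\Lambda\min\{1,cT\Lambda\}\le\frac{M^2}{2048}. \tag{4}
$$

*Then $x^k$ and $y^k$ converge to the solution $x^*$ of (1).*

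The proof is in Appendix C. The second condition in (4) can be met in two ways. If $\rho\Lambda\le M^2/2048$, it holds for all $T$ at once. If $\rho$ and $T$ are prescribed, it holds for small $c$. In the latter case, the cap and the global Lipschitz condition on $G$ can be removed under the assumptions of Xu et al. (2018), which we collect next.

**Assumption 3.** *The set $\mathcal X$ is compact and convex. The functions $f_i,h,g_j$ are convex with Lipschitz gradients on the whole space, and $h$ is strongly convex. Some $\bar x\in\mathcal X$ satisfies $g_j(\bar x)<0$ for all $j$.*

**Theorem 3.** *Let Assumption 3 hold and let $\nu_{\max}=\infty$. For every $\rho>0$, $T\ge1$ and $y^0\in\mathcal X$ there is $c_0>0$ such that $x^k\to x^*$ and $y^k\to x^*$ whenever $0<c\le c_0$.*

The proof is in Appendix D.

## 4 A problem on which extra computation destroys convergence

**Theorem 4.** *Let $\rho>0$, $0<c<1/\rho$, $N\ge2$ and $\eta>0$. There is a problem (1) with four scalar agents, linear $f_i$, intervals $\mathcal X_i\subseteq[-4,4]$ and two global constraints that has the following properties. It satisfies Assumption 3, and it satisfies Assumptions 1 and 2 with $\nu_{\max}=5$ and $L,\delta\le\eta$. Starting from $y^0=0$:*

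*(i) ADMM-1 and ADMM with exact subproblem solutions both have $x^k\to x^*$;*

*(ii) for every $2\le T\le N$, ADMM-$T$ has $\limsup_k\|x^k-x^*\|\ge 1/(6\sqrt T)$.*

*These statements hold both for $\nu_{\max}=5$ and for $\nu_{\max}=\infty$.*

The problem is the product of two independent copies, with $\sigma=1$ and $\sigma=-1$, of

$$
\begin{aligned}
&f_1(s)=-\varepsilon^4s,\quad \mathcal X_1=[-4,4],\qquad f_2(v)=-v,\quad\mathcal X_2=[-1,0],\\
&h(s,v)=2c\varepsilon^8s^2+\tfrac Q2v^2,\qquad g(s,v)=\varepsilon^4s+\varepsilon v+\varepsilon r(s,v),\\
&r(s,v)=\mathcal H(5+\sigma s,v)-(5+\sigma s).
\end{aligned}\tag{5}
$$

Here $\mathcal H(\xi)=\|\xi\|$ for $\|\xi\|\ge1$, and $\mathcal H(\xi)=(1+\|\xi\|^2)/2$ otherwise. The small constants $Q$ and $\varepsilon$ are chosen in Appendix E.

The local boundary $v=0$ and the global boundary $g=0$ are nearly parallel. As a result, $s$ and the multiplier rotate slowly around the solution with very weak damping. For $T\ge2$, the multiplier also responds to intermediate iterates that the agents never see. This response depends on the curvature of the Lagrangian, which varies along the orbit. In one of the two copies it adds more energy per revolution than the damping removes.

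**Remark 1.** Theorem 4 shows that Theorem 1 becomes false if local constraints are admitted. It also shows that, for $T\ge2$, the dependence on $M$ cannot be removed from (4).

## 5 Conclusions

Convergence of ADMM-$T$ is not monotone in $T$. Under Assumptions 1 and 2, parameters can nevertheless be chosen without knowing $T$ in the settings of Theorems 1 and 2. Under Assumption 3, every fixed $T$ works with a small enough step size.

Our constants are conservative, and we report no numerical experiments. Theorems 2 and 3 do not assert convergence of the multipliers. We also leave open whether a problem-dependent small step suffices for $T\ge2$ when there are local constraints and $h$ is merely convex. The benchmark of Xu et al. (2018) is of that type.

## Appendix A: Basic inequalities

Fix a KKT point with $\nu^*\in\mathcal D$, and translate so that $x^*=0$. Replace $h,F,\mu^k$ by $h-\langle\mu^*,\cdot\rangle$, $F+\langle\mu^*,\cdot\rangle$, $\mu^k-\mu^*$. This leaves the iterates $x,y,\nu$ unchanged. Put $\ell(y,\nu)=h(y)+\langle\nu,G(y)\rangle$ and $\tilde\nu=\nu-\nu^*$. After adding constants,

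$$
F\ge F(0)=0,\qquad \ell(0,\nu)\le0\le\ell(y,\nu^*)\quad\text{for all }y\text{ and all }\nu\in\mathcal D. \tag{A1}
$$

Write $\theta=c\rho$, $\lambda=1-\theta$, $U^k=y^k-y^{k-1}$, $e^k=x^{k+1}-y^k$ and $q^k=\rho(y^{k-1}-z^k)$. For $k\ge1$, Algorithm 1 gives

$$
q^k\in\partial F(x^k),\quad \mu^k=-q^k-\rho U^k,\quad z^{k+1}-z^k=e^k,\quad q^{k+1}-q^k=\rho(U^k-e^k). \tag{A2}
$$

Within round $k$, let $\Delta_t=y_{t+1}-y_t$, $\omega_t=\nu_{t+1}-\nu_t$ and $d_t=\nabla_y\ell(y_t,\nu_t)$. Sums over $t$ run from $0$ to $T-1$ unless indicated. Define

$$
\begin{aligned}
&\chi(y)=\tfrac\theta2\|y\|^2-\theta\langle z^k,y\rangle,\qquad \phi=c\ell+\chi,\qquad\phi_t=\phi(y_t,\nu_t),\\
&b_t=c\big[\ell(y_{t+1},\nu_t)-\ell(y_t,\nu_t)-\langle d_t,\Delta_t\rangle\big]\in\big[0,\tfrac{cL}2\|\Delta_t\|^2\big],\\
&\gamma_t=\langle cG(y_{t+1})-\omega_t,\omega_t\rangle,\qquad Z_t=\|\omega_t\|^2+\lambda\|\Delta_t\|^2-2b_t .
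\end{aligned}
$$

For $k\ge2$, the index $-1$ denotes the last step of the preceding round. Set $e_0=e^{k-1}$ and $e_t=0$ for $t\ge1$. Then $\Delta_t=-\nabla_y\phi(y_t,\nu_t)$ and

$$
\Delta_t=\lambda\Delta_{t-1}-c(d_t-d_{t-1})+\theta e_t,\qquad \|d_t-d_{t-1}\|\le L\|\Delta_{t-1}\|+\sqrt\delta\|\omega_{t-1}\|. \tag{A3}
$$

The projection in (2) satisfies

$$
\langle cG(y_{t+1})-\omega_t,\nu-\nu_{t+1}\rangle\le0\quad\text{for all }\nu\in\mathcal D. \tag{A4}
$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, let $cL\le\lambda$, and let $h$ be $M$-strongly convex with $M\ge0$. Then*

$$\phi_t\le\tfrac12\big(\lambda\|y_t\|^2-\|y_{t+1}\|^2+\|\Delta_t\|^2\big),\tag{A5}$$

$$\phi_{t+1}\ge\chi(y_{t+1})+\tfrac12\big(\|\tilde\nu_{t+1}\|^2-\|\tilde\nu_t\|^2+\|\omega_t\|^2\big),\tag{A6}$$

$$\phi_{t+1}-\phi_t=\|\omega_t\|^2-(1-\tfrac\theta2)\|\Delta_t\|^2+b_t+\gamma_t.\tag{A7}$$

*Whenever a preceding step exists, we also have*

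$$0\le\gamma_t\le\langle\omega_{t-1}-\omega_t,\omega_t\rangle+c\sqrt\delta\|\Delta_t\|\|\omega_t\|,\tag{A8}$$

$$Z_t-Z_{t-1}\le-(2\theta+cM-c^2\delta)\|\Delta_t\|^2+2\theta\langle e_t,\Delta_t\rangle.\tag{A9}$$

*Proof.* Strong convexity of $\phi(\cdot,\nu_t)$ gives $0\ge\phi(0,\nu_t)\ge\phi_t+\langle\Delta_t,y_t\rangle+\frac\theta2\|y_t\|^2$, which is (A5). Inequality (A6) follows from (A1) and from (A4) with $\nu=\nu^*$.

The primal step changes $\phi$ by $b_t-(1-\theta/2)\|\Delta_t\|^2$, and the dual step changes it by $\|\omega_t\|^2+\gamma_t$. This proves (A7). For (A8), use (A4) at step $t$ with $\nu=\nu_t$, and at step $t-1$ with $\nu=\nu_{t+1}$.

For (A9), nonexpansiveness of the projection gives

$$\|\omega_t\|^2\le\|\omega_{t-1}\|^2+2c\langle\omega_{t-1},G(y_{t+1})-G(y_t)\rangle+c^2\delta\|\Delta_t\|^2 .$$

The inner product is the increment of $\ell(\cdot,\nu_t)$ from $y_t$ to $y_{t+1}$, minus the increment of $\ell(\cdot,\nu_{t-1})$. Put $r=c(\nabla_y\ell(y_t,\nu_{t-1})-d_{t-1})$. By strong convexity and (A3),

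$$c\langle\omega_{t-1},G(y_{t+1})-G(y_t)\rangle\le\langle\lambda\Delta_{t-1}-\Delta_t+\theta e_t-r,\Delta_t\rangle+b_t-\tfrac{cM}2\|\Delta_t\|^2 .$$

Smoothness and convexity of $\ell(\cdot,\nu_{t-1})$ give $\langle r,\Delta_{t-1}\rangle\ge b_{t-1}+\|r\|^2/(2cL)$. Hence

$$-2\langle r,\Delta_t\rangle\le-2b_{t-1}+cL\|\Delta_t-\Delta_{t-1}\|^2.$$

Finally,

$$2\langle\lambda\Delta_{t-1}-\Delta_t,\Delta_t\rangle=\lambda\big(\|\Delta_{t-1}\|^2-\|\Delta_t\|^2-\|\Delta_t-\Delta_{t-1}\|^2\big)-2\theta\|\Delta_t\|^2 .$$

Combining these four displays and using $cL\le\lambda$ proves (A9). □

## Appendix B: Proof of Theorem 1

Put $\eta=1/100$. By (3), $\lambda\ge1/2$ and $cL,c\sqrt\delta\le\eta\theta$. In Steps 1–5 we take $T\ge2$ and consider a round $k\ge2$.

**Step 1: weights.** Let $\sigma_j=\sum_{i=0}^{j-1}\lambda^i$ and, for $j\ge1$, $a_j=j\lambda^j/\sigma_j$. Define

$$\alpha=T/\sigma_T\ge1,\qquad \alpha_t=\alpha\lambda^{T-1-t},\qquad K_j=\sum_{t<j}(1-\alpha_t).$$

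Then $K_0=K_T=0$, and $K_j=j(1-a_T/a_j)$ for $j\ge1$.

Writing $\lambda=\exp(-s)$, we have $a_j=(\theta/s)B(sj)$ with $B(x)=x/(\exp x-1)$. For $x>0$, $B'(x)\in[-\frac12,0]$, and $\exp(x/2)B(x)=(x/2)/\sinh(x/2)$ is decreasing. The latter gives $a_T/a_j\le\lambda^{(T-j)/2}$. Thus $K_j/j$ is nonincreasing and, for $1\le j\le T-1$,

$$
0\le a_j-a_{j+1}\le\tfrac\theta2,\qquad K_j\ge\tfrac j2(1-\lambda^{T-j})\ge\tfrac\theta2. \tag{B1}
$$

Sums over $j$ run from $1$ to $T-1$. Put $u_t=y_t-y_0$ and $\pi_t=\langle u_t,u_{t+1}\rangle$, so that $\pi_0=0$. Define

$$
\begin{aligned}
&P=\theta\sum_j\pi_j,\qquad X^2=\sum_jK_j\big(\|\Delta_j\|^2+\lambda\|\Delta_{j-1}\|^2\big),\\
&\Omega^2=\sum_jK_j\|\omega_{j-1}\|^2,\qquad Y^2=X^2+\Omega^2 .
\end{aligned}
$$

We have $Z_t\ge\|\omega_t\|^2+\frac13\|\Delta_t\|^2$ and $\sum_jK_jZ_{j-1}\le Y^2$. By (A9), $Z_t\le Z_{t-1}-\theta\|\Delta_t\|^2$ for $t\ge1$. In particular $\|\omega_{T-1}\|^2\le Z_{T-2}$. Together with (B1), these facts give

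$$
\theta\sum_t\|\Delta_t\|^2\le4X^2,\qquad\theta\sum_t\|\omega_t\|^2\le4Y^2. \tag{B2}
$$

**Step 2: energy balance of one round.** Summation by parts gives

$$\sum_t\phi_{t+1}-\sum_t\alpha_t\phi_t=\tfrac12(\phi_T-\phi_0)+\sum_t(\tfrac12-K_{t+1})(\phi_{t+1}-\phi_t).$$

Bound the left side below by (A5) and (A6). The terms in $\|y_t\|^2$ from (A5) telescope because $\lambda\alpha_t=\alpha_{t-1}$. On the right side substitute (A7) and use $K_{t+1}(b_t+\gamma_t)\ge0$.

Let $\sum'$ denote the sum over $0\le t\le T$ with weight $\frac12$ at both ends, and let $\bar u=\frac1T\sum'u_t$. We use the identities

$$
\begin{aligned}
&\chi(y_t)=\tfrac\theta2\|u_t\|^2-\tfrac\theta2\|y_0\|^2+c\langle q^k,y_t\rangle,\qquad \theta T+\alpha\lambda^T=\alpha,\\
&\tfrac12\alpha_t+(K_{t+1}-\tfrac12)(1-\tfrac\theta2)=\tfrac12(K_t+\lambda K_{t+1})+\tfrac\theta4,\\
&\theta\sum\nolimits'\|u_t\|^2=P+\tfrac\theta2\sum_t\|\Delta_t\|^2 .
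\end{aligned}\tag{B3}
$$

With $W^k=\frac12\|\tilde\nu^k\|^2+\frac\alpha2\|y^k\|^2-\frac c2\ell(y^k,\nu^k)$, the result is

$$
W^k-W^{k-1}+cT\langle q^k,y_0+\bar u\rangle+\tfrac12(P-X^2)+\Omega^2\le\tfrac12\sum_t(b_t+\gamma_t). \tag{B4}
$$

By (A8) and (B2), the right side is at most $\frac14(\|\omega_{-1}\|^2-\|\omega_{T-1}\|^2)+3\eta Y^2$.

**Step 3: a Hardy-type inequality.** We claim that

$$X^2\le\tfrac12P+5\eta Y^2.\tag{B5}$$

Let $\xi_j=\Delta_j-\lambda\Delta_{j-1}$. By (A3), $\sum_jK_j\|\xi_j\|^2\le3\eta^2\theta^2Y^2$. Induction on $j$ gives

$$\sigma_j\Delta_j-\lambda^ju_j=\sum_{i=1}^j\lambda^{j-i}\sigma_i\xi_i .$$

Hence both $\Delta_j$ and $\lambda\Delta_{j-1}$ lie within distance $E_j$ of $(a_j/j)u_j$, where

$$E_j=\sum_{i=1}^j\lambda^{j-i}\frac{\sigma_i}{\sigma_j}\|\xi_i\|.$$

For $i\le j$ we have $j/\sigma_j=\theta j+a_j\le(i/\sigma_i)(1+\theta(j-i))$. Since $K_j/K_i\le j/i$ and $\sigma_i\le\sigma_j$, it follows that $(K_j/K_i)(\sigma_i/\sigma_j)^2\le1+\theta(j-i)$. Cauchy–Schwarz gives $\sum_{l\ge0}\lambda^l\sqrt{1+\theta l}\le\sqrt2/\theta$. Young's convolution inequality therefore yields

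$$\mathcal E^2:=\sum_jK_jE_j^2\le6\eta^2Y^2 .$$

In each square in $X^2$, replace one factor $\Delta_j$ or $\lambda\Delta_{j-1}$ by $(a_j/j)u_j$. We have $K_ja_j/j=a_j-a_T$ and $\langle u_j,\Delta_j+\Delta_{j-1}\rangle=\pi_j-\pi_{j-1}$. Summing by parts,

$$X^2\le\sum_j(a_j-a_{j+1})\pi_j+\sqrt3\,\mathcal EX .$$

Also $\pi_j\ge\|u_j\|^2-\|u_j\|E_j\ge-E_j^2/4$. By (B1), the last sum is therefore at most $P/2+\mathcal E^2/4$. Since $\sqrt{18}\,\eta+\frac32\eta^2\le5\eta$, (B5) follows.

Define $D_k=Y^2+(P-2X^2+10\eta Y^2)$. The bracket is nonnegative by (B5), and

$$\tfrac12(P-X^2)+\Omega^2-3\eta Y^2\ge0.42D_k.\tag{B6}$$

**Step 4: the last inner iterate.** We claim that

$$\theta T\|\bar u\|^2\le4D_k,\qquad\theta T\|U^k\|^2\le38D_k.\tag{B7}$$

The first bound follows from Jensen's inequality, (B2) and (B3).

For the second, fix $j$ and put $l=T-j$ and $R_j=\sum_{t\ge j}\|\Delta_t\|^2$. The properties of $Z_t$ in Step 1 give $\theta R_j\le Z_{j-1}$ and $R_j\le3lZ_{j-1}$. Thus $(1+l\theta)R_j\le4lZ_{j-1}$. Since $1-\lambda^l\ge l\theta/(1+l\theta)$, (B1) gives $K_jZ_{j-1}\ge j\theta R_j/8$. Summing over $j$,

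$$\theta\sum_tt(t+1)\|\Delta_t\|^2\le16Y^2 .$$

Now $U^k-\bar u=\frac1T\sum_t(t+\frac12)\Delta_t$. Cauchy–Schwarz and (B2) give $\theta T\|U^k-\bar u\|^2\le17Y^2$. As $(2+\sqrt{17})^2<38$, (B7) follows.

**Step 5: convergence.** By (A2), $y_0+\bar u-x^k=\bar u-U^{k-1}+(q^k-q^{k-1})/\rho$. Cocoercivity of $\nabla F$ gives $\langle q^k,x^k\rangle\ge\|q^k\|^2/(\eta\rho)$. Hence

$$
\langle q^k,y_0+\bar u\rangle\ge\frac{\|q^k\|^2-\|q^{k-1}\|^2+\|q^k-q^{k-1}\|^2}{2\rho}-\frac{\eta\rho}2\big(\|\bar u\|^2+\|U^{k-1}\|^2\big).
$$

Set

$$V^k=W^k+\tfrac14\|\omega_{T-1}\|^2+\frac{cT}{2\rho}\|q^k\|^2+\frac{\eta\theta T}2\|U^k\|^2.$$

By (B4), (B6) and (B7),

$$V^k-V^{k-1}\le-0.21D_k-\frac{cT}{2\rho}\|q^k-q^{k-1}\|^2 .$$

Since $\ell(y,\nu)\le\frac L2\|y\|^2+\sqrt\delta\|\tilde\nu\|\|y\|$, we have $W^k\ge\frac14(\|y^k\|^2+\|\tilde\nu^k\|^2)$. So $(y^k,\nu^k,q^k)$ is bounded, $D_k\to0$ and $q^k-q^{k-1}\to0$. By (B2) and (A2), all the increments $\Delta_t,\omega_t,U^k,e^k$ tend to zero.

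A cluster point $(\hat y,\hat\nu,\hat q)$ therefore satisfies

$$\hat q\in\partial F(\hat y),\qquad \nabla_y\ell(\hat y,\hat\nu)+\hat q=0,\qquad \hat\nu=\mathcal P_{\mathcal D}[\hat\nu+cG(\hat y)].$$

Thus $(\hat y,\hat\nu)$ is a saddle point of $F+\ell$ on $\mathbb R^p\times\mathcal D$. Saddle points form a product set, so $(\hat y,\nu^*)$ is also one, with $\nu^*$ from Assumption 1. As $\nu_j^*<\nu_{\max}$, this forces $G(\hat y)\le0$. Hence $(\hat y,-\hat q,\hat\nu)$ is a KKT point.

Take this point as the reference in Appendix A. The corresponding $V^k$ is nonincreasing and tends to zero along a subsequence. So $V^k\to0$, and (A2) gives the stated convergence.

**Step 6: failure for $T=1$.** Take $p=m=1$, $F(x)=-ax$, $h=0$ and $g(x)=ax$, with $a=\rho/100$ and $\nu_{\max}>1$. The only KKT point has $x^*=0$ and $\nu^*=1$. The iteration is

$$y^+=y-ca(\nu-1),\qquad\nu^+=\mathcal P_{\mathcal D}[\nu+cay^+].$$

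Near $(0,1)$ it preserves the positive definite form $y^2+(\nu-1)^2-cay(\nu-1)$. An orbit converging to $(0,1)$ must therefore reach it in finitely many steps. The only preimage of $(0,1)$ is $(0,1)$ itself, whereas $\nu^0=0$. □

## Appendix C: Proof of Theorem 2

For round $k$, put $A_k=\sum_t\|\Delta_t\|^2$, $S_k=A_k+\sum_t\|\omega_t\|^2$ and $Z^k=Z_{T-1}$. Let $\kappa=cM/4$, and note that $M\le L\le\Lambda$. By (4),

$$\tfrac34(\|\Delta_t\|^2+\|\omega_t\|^2)\le Z_t\le\|\Delta_t\|^2+\|\omega_t\|^2,\qquad \|\omega_t\|^2\le Z_t.$$

By (A9), $Z_t$ is nonincreasing within a round.

**Step 1: three estimates.** We claim that

$$
\theta\le\frac{\max\{1/T,cM\}}{2048},\qquad\theta\Big\|\Delta_0-\frac{U^k}T\Big\|^2\le\frac{\kappa^2}{16}S_k,\qquad\theta\|U^k\|^2\le\frac12S_k. \tag{C1}
$$

The first follows directly from (4). For the others, (A3) gives $\sum_{t\ge1}\|\Delta_t-\Delta_{t-1}\|^2\le c^2\Lambda^2S_k$.

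Suppose that $cT\Lambda\le1$. Then $\|\Delta_0-U^k/T\|^2\le Tc^2\Lambda^2S_k$ and $\|U^k\|^2\le TS_k$. Both estimates follow from (4).

Suppose instead that $cT\Lambda>1$. Then $T>4$ and $\rho\Lambda\le M^2/2048$. Comparing each $\|\Delta_t\|^2$ with the smallest one gives

$$\max_t\|\Delta_t\|^2\le A_k/T+2c\Lambda S_k\le3c\Lambda S_k.$$

Also $\|U^k/T\|^2\le A_k/T\le c\Lambda S_k$. Hence $\|\Delta_0-U^k/T\|^2\le8c\Lambda S_k$, which gives the second estimate.

For the third, (A7) and (A8) give $\phi_T-\phi_1\le\frac98S_k$. Since $T\|\omega_{T-1}\|^2\le\sum_tZ_t\le S_k$, (A4) gives

$$\phi(y_T,\nu_1)-\phi_T\le\langle\omega_{T-1},\nu_1-\nu_T\rangle\le S_k.$$

Strong convexity of $\phi(\cdot,\nu_1)$ now yields

$$\tfrac{cM}2\|y_T-y_1\|^2\le\tfrac{17}8S_k+\langle\Delta_1,y_T-y_1\rangle\le\Big(\tfrac{17}8+\tfrac{3\Lambda}M\Big)S_k+\tfrac{cM}4\|y_T-y_1\|^2 .$$

Therefore $\theta\|U^k\|^2\le(2\theta+41\rho\Lambda/M^2)S_k\le S_k/2$.

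**Step 2: decrease of the speed.** For $k\ge2$, monotonicity of $\partial F$ and (A2) give $\langle U^k-e^k,U^k+e^k-e^{k-1}\rangle\ge0$. Hence

$$\|e^k\|^2-\|e^{k-1}\|^2\le2\langle U^k-e^{k-1},U^k\rangle\le2TA_k-2\langle e^{k-1},U^k\rangle .$$

Put $N^k=Z^k+\frac\theta T\|e^k\|^2$. Sum (A9) over the round and use $c\delta\le M/2$. Then Young's inequality and (C1) give

$$
\begin{aligned}
N^k-N^{k-1}&\le-2\kappa A_k+2\theta\langle e^{k-1},\Delta_0-U^k/T\rangle\\
&\le-2\kappa A_k+\tfrac\kappa4\big(\theta\|e^{k-1}\|^2+S_k\big).
\end{aligned}\tag{C2}
$$

**Step 3: ascent of the Lagrangian.** Define

$$H^k=c\big[\ell(y^k,\nu^k)+F(x^{k+1})-\langle q^{k+1},e^k\rangle\big].$$

Convexity gives $F(x^{k+1})-F(x^k)\ge\langle q^k,U^k+e^k-e^{k-1}\rangle$. Also $\chi(y_T)-\chi(y_0)=c\langle q^k,U^k\rangle+\frac\theta2\|U^k\|^2$. Using (A2), (A7) and (C1),

$$
\begin{aligned}
H^k-H^{k-1}&\ge\phi_T-\phi_0-\tfrac\theta2\|U^k\|^2+\theta\langle e^k-U^k,e^k\rangle\\
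&\ge\tfrac12\big(S_k+\theta\|e^k\|^2\big)-2A_k .
\end{aligned}
$$

Together with (C2), this shows that $V^k=N^k-\kappa H^k+\frac{\kappa\theta}4\|e^k\|^2$ satisfies

$$V^k-V^{k-1}\le-\tfrac\kappa4\big(S_k+\theta\|e^k\|^2\big).\tag{C3}$$

**Step 4: a lower bound.** Let $d=\nabla_y\ell(y^k,\nu^k)$. The first primal increment of round $k+1$ is $\Delta^+=-c(d+q^{k+1})$. Strong convexity and (A1) give

$$\ell(y^k,\nu^k)\le\langle d,y^k\rangle-\tfrac M2\|y^k\|^2.\tag{C4}$$

Since $F(x^{k+1})\le\langle q^{k+1},x^{k+1}\rangle$, it follows that $H^k\le\|\Delta^+\|^2/(2cM)$. By (A3),

$$\|\Delta^+\|^2\le3\big(\|\Delta_{T-1}\|^2+\|\omega_{T-1}\|^2+\theta^2\|e^k\|^2\big).$$

Thus $\kappa H^k\le\frac12Z^k+\frac38\theta^2\|e^k\|^2$. The first estimate in (C1) now gives

$$V^k\ge\tfrac12N^k\ge0.\tag{C5}$$

**Step 5: convergence.** By (C3) and (C5), $S_k\to0$ and $e^k\to0$. Since $\mathcal D$ is bounded, (A1) and (A4) give $c\ell(y^k,\nu^k)\ge\langle\omega_{T-1},\tilde\nu^k\rangle=o(1)$.

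Moreover, $\langle q^{k+1},x^{k+1}\rangle\ge0$ and $\|q^{k+1}\|=\|d+\Delta^+/c\|=O(1+\|y^k\|)$. Hence

$$\langle d,y^k\rangle\le-\langle\Delta^+,y^k\rangle/c+\langle q^{k+1},e^k\rangle=o(1)(1+\|y^k\|).$$

By (C4), $\frac M2\|y^k\|^2\le o(1)(1+\|y^k\|)$. So $y^k\to0$ and $x^{k+1}=y^k+e^k\to0$. □

## Appendix D: Proof of Theorem 3

**Step 1: a modified run.** Slater's condition provides a KKT point. Choose a finite cap $\nu_{\max}>\max_j\nu_j^*$, and a ball of radius $R$ containing the unit neighbourhood of $\mathcal X$. Replace each $g_j$ by its infimal convolution with $C_R\|\cdot\|$, where $C_R$ bounds $\|\nabla g_j\|$ on the ball.

The new function is convex, is Lipschitz, and equals $g_j$ on the ball. Its gradient keeps the same Lipschitz constant, because its conjugate is $g_j^*$ plus the indicator of a ball. So Theorem 2 applies to the modified run for all small $c$.

It suffices to choose $R$ and $\nu_{\max}$ so that, for small $c$, this run stays inside the ball and below the cap. It then coincides with the original run. Below, $c$ is small in terms of $R$ and $\nu_{\max}$. The constants in $O(\cdot)$ never depend on $c$, $k$ or $\nu_{\max}$, and in Step 2 they do not depend on $R$.

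**Step 2: choice of $R$.** In the first round all increments are $O(c)$, and $e^1,q^2=O(1)$. So the quantity $V^1$ of Appendix C is $O(c)$. By (C3) and (C5), $e^k=O(1)$ and $Z^k=O(c)$ for all $k$.

By (A9), $Z_t\le Z^{k-1}+\frac\theta2\|e^{k-1}\|^2$ throughout round $k\ge2$. Thus all $\Delta_t$ and $\omega_t$ are $O(\sqrt c)$. Since $y^k=x^{k+1}-e^k$ and $\mathcal X$ is bounded, all $y_t$ are $O(1)$. Fix $R$ above this bound.

**Step 3: choice of $\nu_{\max}$.** For $c\le\nu_{\max}^{-2}$ we have $q^k=-\Delta_0/c-d_0=O(c^{-1/2})$. Let $\beta=\min_j(-g_j(\bar x))>0$. In round $k\ge2$,

$$-\Delta_t/c=\nabla h(y_t)+\sum_j\nu_{t,j}\nabla g_j(y_t)+q^k+\rho(y_t-y^{k-1}).$$

Take the inner product with $y_t-\bar x$. Convexity, and (A4) at step $t-1$ with $\nu=0$, give

$$\sum_j\nu_{t,j}\langle\nabla g_j(y_t),y_t-\bar x\rangle\ge\frac{\|\nu_t\|^2-\|\nu_{t-1}\|^2}{2c}+\beta\|\nu_t\| .$$

By (A2), $y_t-x^k=(q^k-q^{k-1})/\rho+O(\sqrt c)$. Also $\langle q^k,x^k-\bar x\rangle\ge-F(\bar x)$. Hence

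$$\langle q^k,y_t-\bar x\rangle\ge\frac{\|q^k\|^2-\|q^{k-1}\|^2}{2\rho}-O(1).$$

The other two terms are $O(1)$. Put

$$\Gamma^k=\tfrac12\|y^k-\bar x\|^2+\tfrac12\|\nu_{T-1}\|^2+\frac{cT}{2\rho}\|q^k\|^2.$$

Summing over the round and using $\|\Delta_t\|^2=O(c)$, we obtain

$$\Gamma^k\le\Gamma^{k-1}-c\beta\|\nu_{T-1}\|+O(c),\qquad\Gamma^k=\tfrac12\|\nu_{T-1}\|^2+O(1).$$

So in every round either $\Gamma^k\le\Gamma^{k-1}$ or $\Gamma^k=O(1)$. As $\Gamma^1=O(1)$, all multipliers are bounded by a constant independent of $\nu_{\max}$. Choose $\nu_{\max}$ above it. □

## Appendix E: Proof of Theorem 4

**Step 1: the data.** The function $\mathcal H$ is convex, and both it and its gradient are 1-Lipschitz. So $g$ in (5) is convex, and $g$ and $\nabla g$ are $O(\varepsilon)$-Lipschitz. The point $(0,-1)$ is a Slater point. A KKT point is $x^*=0$, $\mu^*=(\varepsilon^4,\varepsilon)$, $\nu^*=1$. For $|s|\le4$,

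$$0\le r\le|v|,\qquad r,\ \partial_sr=O(v^2),\qquad\partial_vr=\frac v{5+\sigma s}+O(|v|^3).$$

For $T\ge2$, consider the rational function

$$\psi_T(x)=\frac1{1-x}\left(\frac{T-1}2-\frac{\sum_ttx^t}{\sum_tx^t}\right).$$

It equals $(T-1)/2$ at zero and vanishes at infinity, so it is not constant. Choose $Q\in(0,\eta)$ such that $\lambda_0=1-c(\rho+Q)>0$ and $\psi_T'(\lambda_0)\ne0$ for $2\le T\le N$.

We then take $\varepsilon$ small. In particular $L,\delta\le\eta$ and $cL\le\lambda$. The constants in $O(\cdot)$ below depend only on $\rho,c,Q,N$. The two copies evolve independently, so we study one. Steps 2 and 3 hold for all $1\le T\le N$. Until Step 6 we use the original multiplier $\mu=(\mu_1,\mu_2)$, without the shift of Appendix A.

**Step 2: the fast variables.** Let $(s,v,\mu,\nu)$ be the state at the start of a round, and mark the next state by $+$. With $\tau=\sum_t\lambda^t\in[1,T]$, put

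$$u=\nu-1,\qquad w=\mu_2-\varepsilon\nu,\qquad\zeta=u+\mathrm i\sqrt{T/\tau}\,s .$$

Initially $v=w=0$ and $\zeta=-1$.

Suppose that $|\zeta|\le3$, $|v|,|w|\le\varepsilon^4$ and $|\mu_1|\le\varepsilon^3$. The agents then return $x_1=s+(\varepsilon^4-\mu_1)/\rho$ and $x_2=0$. The primal inner steps are

$$
\begin{aligned}
s_{t+1}&=s_t-\theta(s_t-s)-c\big[\varepsilon^4(\nu_t-1)+4c\varepsilon^8s_t+\varepsilon\nu_t\partial_sr(s_t,v_t)\big],\\
v_{t+1}&=\lambda_0v_t+cw-c\varepsilon(\nu_t-\nu)-c\varepsilon\nu_t\partial_vr(s_t,v_t).
\end{aligned}\tag{E1}
$$

By induction on $t$, the quantities $s_t-s$, $\nu_t-\nu$ and $v_t$ are $O(\varepsilon^4)$. So $\nu_t<5$ and $\mu_1^+=\varepsilon^4-\rho(s^+-s)=O(\varepsilon^4)$. With $b=(1-\lambda_0^T)/(\rho+Q)$,

$$v^+=\lambda_0^Tv+bw+O(\varepsilon^5),\qquad w^+=w-\rho v^++O(\varepsilon^5).$$

The linear part has determinant $\lambda_0^T\in(0,1)$ and trace $1+\lambda_0^T-\rho b$, where $0<\rho b<1$. Its eigenvalues lie in the open unit disc, so it contracts some norm independent of $\varepsilon$. By induction on the rounds, as long as $|\zeta|\le3$, the suppositions above persist and $v_t,w=O(\varepsilon^5)$.

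**Step 3: the slow variables stay bounded.** Let $\pi\ge0$ be the total amount added to the multiplier by the projection during the round. Step 2 gives

$$s^+=s-c\tau\varepsilon^4u+O(\varepsilon^8),\qquad u^+=u+cT\varepsilon^4s+\pi+O(\varepsilon^6).\tag{E2}$$

With $\varpi=c\varepsilon^4\sqrt{T\tau}$, this implies

$$\zeta^+=\exp(-\mathrm i\varpi)\zeta+\pi+O(\varepsilon^6).\tag{E3}$$

We have $\pi=O(\varepsilon^4)$, and $\pi>0$ forces $u=-1+O(\varepsilon^4)$. Hence $|\zeta^+|^2\le|\zeta|^2-\pi+O(\varepsilon^6)$.

Consider $J=\lceil2\arccos(-1)/\varpi\rceil$ consecutive rounds, that is, one revolution, starting at radius $a\le2$. Throughout them $|\zeta|^2\le4+O(\varepsilon^2)<9$. An exact rotation would reach real part $-a+O(\varepsilon^4)$, whereas $u\ge-1$. By (E3), the corrections $\pi$ therefore sum to at least $a-1-O(\varepsilon^2)$. At the end of the revolution,

$$|\zeta|^2\le a^2-a+1+O(\varepsilon^2)<4.$$

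By induction over revolutions, $|\zeta|\le3$ for ever. In particular the cap $5$ is never reached.

**Step 4: the effect of the intermediate iterates.** Let $T\ge2$, and take the copy with $\sigma\psi_T'(\lambda_0)>0$. Suppose that $|\zeta|\le\frac12$ in the current round and in the preceding $J$ rounds. The projection is then inactive, and $\nu_t-\nu=tc\varepsilon^4s+O(\varepsilon^6)$. Put

$$\hat\lambda=\lambda_0-\frac{c\varepsilon(1+u)}{5+\sigma s}.$$

Up to errors $O(\varepsilon^7)$, the fast variables obey

$$v_{t+1}=\hat\lambda v_t+cw-c^2\varepsilon^5ts,\qquad w^+=w-\rho v_T-cT\varepsilon^5s.\tag{E4}$$

For frozen $s$ and $u$, (E4) is an affine map of $(v,w)$. It is a uniform contraction in the norm of Step 2, since $\hat\lambda=\lambda_0+O(\varepsilon)$. Its fixed point is $\varepsilon^5s$ times a smooth function of $\hat\lambda$, and so moves by $O(\varepsilon^9)$ per round. After $J$ rounds, the actual $(v,w)$ is therefore within $O(\varepsilon^7)$ of the fixed point.

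At the fixed point, $v_T=v_0=-cT\varepsilon^5s/\rho$. The differences $D_t=v_{t+1}-v_t$ satisfy $D_{t+1}=\hat\lambda D_t-c^2\varepsilon^5s$ and $\sum_tD_t=0$. Thus

$$D_t=\frac{c^2\varepsilon^5s}{1-\hat\lambda}\left(\frac{T\hat\lambda^t}{\sum_{i=0}^{T-1}\hat\lambda^i}-1\right),\qquad\sum_{t=1}^Tv_t=Tv_0-\sum_ttD_t=\varepsilon^5s\,\Psi(\hat\lambda),$$

where $\Psi=c^2T\psi_T-cT^2/\rho$. Insert this in $u^+=u+c\sum_{t=1}^Tg(s_t,v_t)$ and expand $\Psi$ at $\lambda_0$. With $B=cT+c\varepsilon^2\Psi(\lambda_0)$,

$$u^+=u+B\varepsilon^4s-c^4T\psi_T'(\lambda_0)\,\varepsilon^7\frac{(1+u)s}{5+\sigma s}+O(\varepsilon^8).$$

Define the energy $E=u^2+Bs^2/(c\tau)=|\zeta|^2(1+O(\varepsilon^2))$. By the first equation of (E2),

$$E^+-E=-2c^4T\psi_T'(\lambda_0)\,\varepsilon^7\frac{u(1+u)s}{5+\sigma s}+O(\varepsilon^8).\tag{E5}$$

**Step 5: proof of (ii).** Suppose that $k$ is the first index with $E^k\le1/16$. Then $|\zeta^k|=\frac14+O(\varepsilon^2)$. One round moves $\zeta$ by $O(\varepsilon^4)$, and the projection is inactive when $|\zeta|\le\frac12$. Backward induction with (E3) gives

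$$\zeta^{k-j}=\exp(\mathrm ij\varpi)\zeta^k+O(\varepsilon^2),\qquad0\le j\le\min\{k,2J\}.$$

Since $|\zeta^0|=1$, we have $k>2J$. So (E5) applies to each of the last $J$ rounds.

Let $\operatorname{av}$ denote the average over the circle $|\zeta|=\frac14$. The symmetries $u\mapsto-u$ and $s\mapsto-s$ give

$$\operatorname{av}\frac{u(1+u)s}{5+\sigma s}=-\sigma I,\qquad I=\operatorname{av}\frac{u^2s^2}{25-s^2}>0,$$

and $I$ does not depend on $\varepsilon$. Summing (E5) as a Riemann sum yields

$$E^k-E^{k-J}=J\varepsilon^7\big(2c^4T|\psi_T'(\lambda_0)|I+O(\varepsilon)\big)>0 .$$

This contradicts the choice of $k$. Hence $E^k>1/16$ and $|\zeta^k|\ge1/5$ for all $k$.

Next, $|u^k|\le1/10$ infinitely often. Otherwise $u^k$ would eventually keep one sign, and (E2) would make $s^k$ unbounded. At such indices $|s^k|\ge\sqrt{0.03/T}$. Since $x_1^{k+1}=s^k+O(\varepsilon^4)$ and $\sqrt{0.03}>1/6$, (ii) follows.

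**Step 6: proof of (i).** Exact ADMM for two closed proper convex functions coupled by $x=y$ converges whenever a KKT point exists (Eckstein and Bertsekas, 1992).

For $T=1$, use the normalisation of Appendix A, in which $\ell=h+\varepsilon r+(\nu-1)g$. By Step 3, $|s^k|\le3$. Thus at every iterate

$$cg^2\le2c\varepsilon^8s^2+8c\varepsilon^2v^2\le h.$$

By (A5), the primal part of (A7) and $cL\le\lambda$,

$$\phi(y^k,\nu^{k-1})\le\tfrac12\big(\lambda\|y^{k-1}\|^2-\|y^k\|^2\big).$$

Nonexpansiveness gives $(u^k)^2\le(u^{k-1}+cg(y^k))^2$. Finally, $\langle q^{k+1},x^{k+1}\rangle\ge0$ and (A2) give

$$2\langle y^k-z^k,y^k\rangle\ge\|z^{k+1}\|^2-\|z^k\|^2+\|e^k\|^2.$$

These inequalities and $r\ge0$ show that the nonnegative quantity $(u^k)^2+\lambda\|y^k\|^2+\theta\|z^{k+1}\|^2$ decreases in round $k$ by at least $c\,h(y^k)+\theta\|e^k\|^2$, with $h$ as in (5). Hence $y^k\to0$ and $e^k\to0$, so $x^k\to0$. □
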